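# How Much Can a Limited Number of Network Tolls Achieve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harks, Kleinert, Klimm and Möhring found experimentally that tolls on a few edges remove much of the inefficiency of selfish routing. We determine how much can be guaranteed in the worst case. We ask for the least factor $\alpha$ such that the best equilibrium inducible by $b$ non-negative tolls never costs more than an optimal routing of $\alpha$ times the demand. For networks with $m$ edges and continuous non-decreasing latencies, this factor is $2-b/m+O(1/\sqrt m)$. The lower bound holds on parallel edges and the upper bound on all multi-commodity networks.

The answer changes when $b$ is compared with the cyclomatic number $\nu$, a number of tolls that always suffices to induce an optimum. For $b<\nu$, multi-commodity networks and convex differentiable latencies, the factor is $1+\Theta(\sqrt{1-b/\nu})$. Without convexity it is $1+\Omega(1/\log\nu)$ even for $b=\nu-1$.

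## 1 Introduction

Drivers who choose their own routes ignore the delay they cause to others. In Wardrop's model of traffic, the total travel time at equilibrium can therefore exceed the optimum by an arbitrary factor. Two classical theorems limit the damage. If every edge can be tolled, marginal cost pricing induces an optimal flow [2, 13]. If no edge is tolled, the equilibrium still costs no more than an optimal routing of twice the demand [15].

Actual pricing schemes lie between these cases, because only a limited number of toll stations can be built. Harks, Kleinert, Klimm and Möhring [8] studied the *cardinality constrained toll problem*, in which at most $b$ edges receive a toll. They proved that it has no constant-factor approximation unless P = NP. On the other hand, their heuristics removed more than 70% of the efficiency loss with 25 tolls on six of their eight test networks.

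How far could such results be pushed by better algorithms? We consider the limit that applies to every algorithm, namely the worst-case performance of the *best* $b$ tolls. Its ratio to the optimum is unbounded even when all but two edges may be tolled. We therefore compare with an optimum for a larger demand, as in [15]. We call the least factor by which the demand must be raised the *demand threshold*.

### 1.1 Related Work

Verhoef [16] proposed heuristics for choosing toll levels and toll locations. Hoefer et al. [9] showed that optimizing tolls on a given set of edges is NP-hard, and solved the case of parallel edges with affine latencies. Harks et al. [8] gave approximation algorithms for parallel edges with more general latencies, and Guo et al. [7] developed a scalable local method for the cardinality constrained problem. Basu et al. [1] studied the least number of tolls that induces an exact optimum. Klimm and Matuschke [11] characterized the edge sets on which tolls of arbitrary sign can induce every flow.

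Worst-case guarantees are known for other kinds of limited control. Bonifaci et al. [4] treated upper bounds on the toll values, and Yang et al. [17] bounded the loss of a given scheme that deviates from marginal cost pricing. Closest to our question are two bicriteria bounds. Roughgarden and Tardos [15] showed that an untolled equilibrium costs at most $1/\delta$ times the optimum for $1+\delta$ times the demand. Bonifaci et al. [3] showed that central control of a fraction $\beta$ of the *traffic* lowers the factor 2 to $1+\sqrt{1-\beta}$. We are not aware of an earlier improvement of the factor 2 for a limited number of tolls.

### 1.2 Results and Paper Outline

Section 2 fixes the model. Tolls are non-negative, and latencies are continuous and non-decreasing. If a toll vector induces several equilibria, our upper bounds refer to the best one. Our lower bounds hold for all of them.

Sections 3 and 4 show that, for networks with $m$ edges and $b\le m-2$, the demand threshold lies between

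$$2-\frac{b}{m-1}\qquad\text{and}\qquad 2-\frac bm+\frac1{m-b}.$$

We also determine the whole trade-off between cost and demand. If $m\to\infty$ and a fraction $\gamma>0$ of the edges must remain untolled, the worst-case ratio to the optimum for $1+\delta$ times the demand tends to $\max\{\gamma/\delta,\,1/(1+\delta)\}$. The upper bounds use random toll locations, so asymptotically no rule for selecting edges has a better worst case than a random choice. The same arguments give nearly matching bounds on the ratio to the ordinary optimum for polynomial latencies of large degree.

In Section 5 we compare $b$ with the cyclomatic number $\nu$. Parallel edges have $\nu=m-1$, and $\nu$ tolls always suffice to induce an optimum. This suggests a threshold of $2-b/\nu$, which we refute. Let $\sigma=1-b/\nu>0$. For multi-commodity networks with convex differentiable latencies, the threshold lies between $1+\sqrt\sigma/4$ and $1+13\sqrt\sigma$. Without convexity it is at least $1+1/(9\log_2(16/\sigma))$. We have no matching upper bound for this last case.

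## 2 Preliminaries

An instance consists of a directed graph $G=(V,E)$ with $m$ edges, finitely many commodities with demand vector $d$, and continuous non-decreasing latency functions $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Let $F(\alpha)\subseteq\mathbb R^E$ be the polytope of edge flows that route the demand $\alpha d$, so that $F(\alpha)=\alpha F(1)$. We write $\ell(f)=(\ell_e(f_e))_{e\in E}$ and $x^+=\max\{x,0\}$. The cost of a flow and the optimal cost are

$$C(f)=\ell(f)\cdot f,\qquad \mathrm{OPT}(\alpha)=\min_{f\in F(\alpha)}C(f).$$

The function $\mathrm{OPT}$ is non-decreasing.

A flow $g\in F(1)$ is an *equilibrium* for a toll vector $\tau\in\mathbb R^E_{\ge0}$ if every commodity uses only paths that minimize latency plus toll. Equivalently,

$$(\ell(g)+\tau)\cdot(x-g)\ge0\qquad\text{for all }x\in F(1).\tag{1}$$

The equilibrium is unique if the latencies are strictly increasing.

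Let $C_b$ be the infimum of $C(g)$ over all equilibria $g$ of toll vectors with at most $b$ positive entries. The *demand threshold* of a class of instances for $b$ tolls is the infimum of all $\alpha\ge1$ such that $C_b\le\mathrm{OPT}(\alpha)$ throughout the class.

Our tolls arise as multipliers of capacity constraints. This is a standard construction [5, 12].

**Lemma 2.1.** *Let $S\subseteq E$ and $u\in F(\alpha)$ with $\alpha\ge1$. There are a toll vector $\tau$ that vanishes outside $S$ and an equilibrium $g$ for $\tau$ such that $g_e\le u_e$ and $\tau_e(u_e-g_e)=0$ for all $e\in S$.*

*Proof.* Minimize $\sum_e\int_0^{g_e}\ell_e(x)\,dx$ over $g\in F(1)$ subject to $g_e\le u_e$ for $e\in S$. The flow $u/\alpha$ is feasible, the objective is convex and differentiable, and the constraints are linear. Hence the constraints $g_e\le u_e$ have multipliers $\tau_e\ge0$ that satisfy (1) and complementary slackness. □

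We call $(g,\tau)$ an *equilibrium capped by $u$ on $S$*.

## 3 A Lower Bound for Parallel Edges

We use Pigou's network with several copies of the congestible edge. Let $p\ge1$ be an integer, $n=m-1$, $r=(p+1)^{1/p}$ and $z\ge1$. The instance $P(n,p,z)$ has $n$ parallel edges of latency $x^p$, one further parallel edge of constant latency $p+1$, and demand $nz$.

**Lemma 3.1.** *For $\alpha\ge1$ and $b\le n$, the instance $P(n,p,z)$ satisfies*

$$\mathrm{OPT}(\alpha)=n\big((p+1)\alpha z-p\big),\qquad C_b\ge\min\{nz^{p+1},\ n(p+1)z-bp\}.$$

*Proof.* Let $\psi(x)=x(p+1-x^p)$. A flow of value $D$ with loads $x_1,\dots,x_n$ on the congestible edges costs $(p+1)D-\sum_i\psi(x_i)$. The maximum of $\psi$ is $\psi(1)=p$, which gives the formula for $\mathrm{OPT}(\alpha)$.

Consider an equilibrium under at most $b$ tolls. If the constant edge is unused, the cost is at least $nz^{p+1}$ by convexity. If it is used, every untolled congestible edge has latency at least $p+1$, and hence $\psi(x_i)\le0$. In this case $\sum_i\psi(x_i)\le bp$. □

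**Theorem 3.2.** *Let $0\le b\le m-2$. The following hold on $m$ parallel edges with polynomial latencies.*

1. *For every $\delta>0$, the supremum of $C_b/\mathrm{OPT}(1+\delta)$ over all degrees is at least $\frac1\delta\big(1-\frac b{m-1}\big)$. In particular, the demand threshold is at least $2-\frac b{m-1}$.*
2. *As the degree $p$ tends to infinity, there are instances with $C_b/\mathrm{OPT}(1)\ge\big(1-\frac b{m-1}-o(1)\big)\frac p{\ln p}$.*
3. *For every degree $p\ge1$, there is an instance with $C_b=C_0>\mathrm{OPT}(1)$.*

*Proof.* For $z=r$, Lemma 3.1 gives $C_b\ge n(p+1)r-bp\ge(n-b)p$. As $p\to\infty$, we have $r=1+(1+o(1))\ln p/p$. Hence $\mathrm{OPT}(1+\delta)=(1+o(1))n\delta p$ and $\mathrm{OPT}(1)=(1+o(1))n\ln p$. This proves the first two claims.

For the third, the intermediate value theorem gives $z\in(1,r]$ with $nz^{p+1}=n(p+1)z-bp$. Since $z^p\le p+1$, the untolled equilibrium puts $z$ on each congestible edge. Its cost equals the lower bound of Lemma 3.1 and exceeds $\mathrm{OPT}(1)$ by $(n-b)p$. □

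The heuristics of [8] adjust each toll so as to bring the flow on its edge to the system optimal value. The same family shows that this can be harmful.

**Example 3.3.** Take $p=4$, $n=3$, $b=2$ and demand $2+r$, where $r=5^{1/4}$. The optimum puts one unit on each congestible edge and costs $5r-2\approx5.48$. The untolled equilibrium costs $3((2+r)/3)^5\approx6.44$.

The three deterministic selection rules of [8] choose two congestible edges. Algorithms MCT and EMCD of [8] start with the marginal cost toll $4$ on both. The resulting equilibrium is $(1,1,r,0)$. It agrees with the optimum on the tolled edges, so neither algorithm changes the tolls. Its cost is $2+5r\approx9.48$. The excess over the optimum has grown from about 18% to about 73%.

## 4 A Matching Upper Bound for General Networks

A toll on one edge can move congestion to other edges in a way that is hard to predict. We avoid having to predict it by averaging over all choices of toll locations.

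### 4.1 Revenue and Overload

Fix $\delta>0$ and $u\in F(1+\delta)$. For every $S\subseteq E$, fix an equilibrium $(g^S,\tau^S)$ capped by $u$ on $S$, and let $\pi^S=\ell(g^S)+\tau^S$. Define

$$y^S_e=u_e\big(\pi^S_e-\ell_e(u_e)\big)^+,\qquad R(S)=\sum_{e\in S}y^S_e,\qquad U(S)=\sum_{e\notin S}y^S_e .$$

We will see that $R(S)$ is the toll revenue. The quantity $U(S)$ measures the overload on the uncapped edges. Finally, let

$$A(u)=\sum_{e\in E}\ \max_{0\le x\le u_e}\ell_e(x)(u_e-x).$$

**Lemma 4.1.** *Every $S\subseteq E$ satisfies*

1. $U(S)\le C(g^S)$,
2. $(1+\delta)\,C(g^S)\le C(u)+U(S)-\delta R(S)$,
3. $\delta\,(U(S)+R(S))\le A(u)$.

*Proof.* We omit $S$ from the notation. If $e\notin S$ and $y_e>0$, then $g_e>u_e$, and so $y_e\le g_e\ell_e(g_e)$. This proves the first claim.

Let $e\in S$. If $\tau_e>0$, then $g_e=u_e$ and $y_e=\tau_eg_e$. If $\tau_e=0$, then $g_e\le u_e$ implies $y_e=0$. Thus $R=\tau\cdot g$ and $\pi\cdot g=C(g)+R$. Applying (1) to $x=u/(1+\delta)$ gives

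$$(1+\delta)(C(g)+R)\le\pi\cdot u\le C(u)+R+U,$$

which is the second claim. The left inequality and complementary slackness also give

$$\delta(C(g)+R)\le\pi\cdot(u-g)=\ell(g)\cdot(u-g)\le A(u).$$

The third claim now follows from the first. □

The next lemma says that the overload on an edge reappears as revenue when that edge is capped. The double counting resembles the sampling lemma of Gärtner and Welzl [6].

**Lemma 4.2.** *For $0\le j<m$, we have $\sum_{|S|=j}U(S)\le\sum_{|S|=j+1}R(S)$.*

*Proof.* It suffices to show $y^S_e\le y_e^{S\cup\{e\}}$ for $e\notin S$, and to sum over all such pairs with $|S|=j$. Write $g,\tau,\pi$ for the quantities of $S$, and $g',\tau',\pi'$ for those of $S\cup\{e\}$. We may assume $y^S_e>0$, so that $g_e>u_e\ge g'_e$.

Adding the inequalities (1) for $g$ and $g'$ gives

$$\sum_{a\in E}(\pi_a-\pi'_a)(g_a-g'_a)\le0 .$$

Each term with $a\ne e$ is non-negative. Indeed, $\ell_a$ is non-decreasing, and for $a\in S$ complementary slackness gives

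$$(\tau_a-\tau'_a)(g_a-g'_a)=\tau_a(u_a-g'_a)+\tau'_a(u_a-g_a)\ge0 .$$

Hence the term of $e$ is non-positive. Since $g_e>g'_e$, we obtain $\pi_e\le\pi'_e$, as required. □

### 4.2 The Demand Threshold

For $0\le b<m$, let

$$B=\binom mb\delta^{-b}\Big/\sum_{j=0}^b\binom mj\delta^{-j}.$$

This is Engset's blocking probability from the theory of loss systems, see [10].

**Theorem 4.3.** *For all $\delta>0$ and $0\le b<m$, every instance with $m$ edges satisfies*

$$C_b\le\frac{\mathrm{OPT}(1+\delta)}{1+\delta-B}.$$

*Proof.* Let $u$ be optimal in $F(1+\delta)$. Give each set $S$ with $|S|\le b$ a weight $w_S$ proportional to $\delta^{-|S|}$, with total weight one. The sets of size $b$ then have total weight $B$. By Lemma 4.2,

$$\sum_{|S|<b}w_SU(S)\le\delta\sum_{|S|\le b}w_SR(S).$$

We average the second claim of Lemma 4.1 and then use the first:

$$(1+\delta)\sum_{|S|\le b}w_SC(g^S)\le C(u)+\sum_{|S|=b}w_SU(S)\le C(u)+\sum_{|S|=b}w_SC(g^S).$$

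Move the last sum to the left. The coefficients of the costs $C(g^S)$ remain positive and add up to $1+\delta-B$. Since $C_b\le C(g^S)$ for each of these sets, the theorem follows. □

For $b=0$ we have $B=1$, and we recover the bound of Roughgarden and Tardos. The proof also shows that the bound holds in expectation if $S$ is drawn with probability proportional to its final coefficient. This distribution depends only on $m$, $b$ and $\delta$.

**Lemma 4.4.** *With $k=m-b$, we have $kB\,(kB-k+\delta b)\le\delta m$.*

*Proof.* Let $J$ be a random variable on $\{0,\dots,b\}$ with probabilities $P_j$ proportional to $\binom mj\delta^{-j}$. Then $P_b=B$ and

$$\delta jP_j=(m-j+1)P_{j-1}\qquad\text{for }1\le j\le b.$$

Summing these equations gives $(1+\delta)\mathbb E J=m-kB$. Summing them with factors $b-j+1$ gives $\delta\,\mathbb E[J(b-J+1)]=\mathbb E[(m-J)(b-J)]$. By Jensen's inequality,

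$$\delta\,\mathbb EJ=\mathbb E\big[(b-J)(m-(1+\delta)J)\big]\ge(b-\mathbb EJ)\,kB .$$

Multiplying by $1+\delta$ yields $\delta(m-kB)\ge(kB-k+\delta b)\,kB$. □

We can now show that the instances of Section 3 are asymptotically the worst ones.

**Theorem 4.5.** *Consider the class of all instances with $m$ edges.*

1. *For $0\le b\le m-2$, the demand threshold lies between $2-\frac b{m-1}$ and $2-\frac bm+\frac1{m-b}$. It differs from $2-\frac bm$ by at most $3/\sqrt m$.*
2. *Fix $\delta>0$ and $\gamma\in(0,1]$. If $m\to\infty$ and $b/m\to1-\gamma$, the supremum of $C_b/\mathrm{OPT}(1+\delta)$ over instances with $\mathrm{OPT}(1+\delta)>0$ tends to $\max\{\gamma/\delta,\,1/(1+\delta)\}$.*

*Proof.* Let $k=m-b$. For the first claim, put $\delta=k/m+1/k$. If $B>\delta$, the left side in Lemma 4.4 exceeds $k\delta(\delta m-k)=\delta m$, a contradiction. So $B\le\delta$, and Theorem 4.3 gives $C_b\le\mathrm{OPT}(1+\delta)$. The lower bound is Theorem 3.2.

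If $k\ge\sqrt m$, both bounds are within $1/\sqrt m$ of $2-b/m$. If $k<\sqrt m$, we apply the upper bound with only $m-\lceil\sqrt m\,\rceil$ tolls. Then the threshold and $2-b/m$ both lie in $[1,1+3/\sqrt m]$.

For the second claim, Lemma 4.4 implies $kB\le(k-\delta b)^++\sqrt{\delta m}$. Therefore

$$1+\delta-B\ge\min\Big\{\frac{\delta m}k,\,1+\delta\Big\}-\frac{\sqrt{\delta m}}k ,$$

and Theorem 4.3 gives the upper bound. The lower bound $\gamma/\delta$ follows from Theorem 3.2. The ratio $1/(1+\delta)$ is attained by parallel edges of constant latency one. □

### 4.3 Polynomial Latencies

For polynomials of degree at most $p$ with non-negative coefficients, the price of anarchy is $(1+o(1))p/\ln p$ [14]. The best $b$ tolls remove almost exactly a fraction $b/m$ of it.

**Theorem 4.6.** *Fix $0\le b\le m-2$. Let $\rho_p$ be the supremum of $C_b/\mathrm{OPT}(1)$ over instances with $m$ edges and positive optimal cost whose latencies are polynomials of degree at most $p$ with non-negative coefficients. As $p\to\infty$,*

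$$\Big(1-\frac b{m-1}-o(1)\Big)\frac p{\ln p}\le\rho_p\le\Big(1-\frac b{m+1}+o(1)\Big)\frac p{\ln p}.$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound, let $\bar\gamma=1-b/(m+1)$. We first claim that some $S$ with $|S|\le b$ has $U(S)\le\bar\gamma A(u)/\delta$.

For $b=0$ this follows from Lemma 4.1. For $b\ge1$, let $U_j$ and $R_j$ be the averages of $U(S)$ and $R(S)$ over the sets of size $j$. Lemma 4.2 gives $R_b\ge\frac b{m-b+1}U_{b-1}$. By Lemma 4.1,

$$\frac{m+1}{m-b+1}\min\{U_{b-1},U_b\}\le U_b+R_b\le\frac{A(u)}\delta,$$

which proves the claim.

Let $1<M\le p+1$ and define $\delta$ by $(1+\delta)^p=M$, so that $\delta\ge\ln M/p$. Let $u=(1+\delta)f^*$, where $f^*$ is optimal in $F(1)$. Then $C(u)\le(1+\delta)M\,\mathrm{OPT}(1)$.

For $0\le q\le p$, Bernoulli's inequality gives $(1+\delta)^q\le(1+p)^{q/p}\le1+q$. Hence, for $0\le x\le u_e$,

$$x^q(u_e-x)\le\int_0^{u_e}s^q\,ds=\frac{u_e^{q+1}}{q+1}\le(1+\delta)(f^*_e)^{q+1}.$$

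Summing over monomials and edges gives $A(u)\le(1+\delta)\mathrm{OPT}(1)$. The second claim of Lemma 4.1 now yields

$$C_b\le\Big(M+\frac{\bar\gamma p}{\ln M}\Big)\mathrm{OPT}(1).$$

For large $p$, choose $M=p/\ln^2p$. □

## 5 The Impact of the Cyclomatic Number

Let $Z\subseteq\mathbb R^E$ be the space of circulations, that is, of vectors of arbitrary sign that satisfy flow conservation at every node. Its dimension is the cyclomatic number $\nu$, which equals $|E|-|V|+1$ for a connected graph.

The difference of two flows for the same demand lies in $Z$. By (1), a toll vector therefore acts only through the linear functional it defines on $Z$. By Carathéodory's theorem for cones, the same functional is defined by a toll vector with at most $\nu$ positive entries. Applying this to Lemma 2.1, with $S=E$ and an optimal $u\in F(1)$, shows that $C_\nu=\mathrm{OPT}(1)$.

Throughout this section, $0\le b<\nu$ and $\sigma=1-b/\nu$.

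### 5.1 Lower Bounds

Theorem 3.2 gives a threshold of at least $1+\sigma$. For small $\sigma$, the true threshold is much larger. Both of our constructions use heavy background traffic on an edge that is about to become congested. The hardness proof in [8] uses this device too.

**Theorem 5.1.** *There is a multi-commodity instance with cyclomatic number $\nu$ and convex differentiable latencies such that $C_b>\mathrm{OPT}(1+\sqrt\sigma/4)$.*

*Proof.* Let $\delta=\sqrt\sigma/4$ and $H=5/\delta$. The network consists of $\nu$ triangles that share only a sink $t$. Each triangle has two further nodes $s$ and $v$, and latencies

$$\ell_{st}(x)=20,\qquad\ell_{sv}(x)=x,\qquad\ell_{vt}(x)=4\big((x-H-15)^+\big)^2 .$$

It carries a demand of $16$ from $s$ to $t$ and a demand of $H$ from $v$ to $t$.

For $1+\delta$ times the demand, send 10 units along $(s,v)$. The load of $(v,t)$ is then $H+15$, so its latency is zero. Hence $\mathrm{OPT}(1+\delta)\le\nu(220+320\delta)$.

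For the original demand, let $x$ be the flow on $(s,v)$. Every triangle costs at least $x^2+20(16-x)\ge220$. In a triangle without tolls, the path through $v$ has latency below 20 whenever $x<16$. The equilibrium therefore has $x=16$ and costs $320+4H$. At least $\sigma\nu$ triangles have no toll, so

$$C_b\ge\nu\big(220+\sigma(100+20/\delta)\big)>\nu(220+320\delta),$$

where we used $\sigma=16\delta^2$. □

Without convexity, a single route can cause such delays at many scales of flow at once. Spreading the traffic over several routes then no longer avoids them.

**Theorem 5.2.** *Let $\delta=1/(9\log_2(16/\sigma))$. There is a multi-commodity instance on a series-parallel graph with cyclomatic number $\nu$ and continuous non-decreasing latencies such that $C_b>\mathrm{OPT}(1+\delta)$.*

*Proof.* Let $k=\nu-b$ and $L=1+\lceil\log_2(2/\sigma)\rceil$, so that $L+1\le\log_2(16/\sigma)$. For $i=0,\dots,L-1$, put $x_i=2^{-i}/k$ and $H_i=x_i/(2\delta)$. Note that $x_{L-1}\le1/(2\nu)$.

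A main commodity of demand one travels from $s$ to $t$. These nodes are joined by a direct edge of latency one and by $\nu$ internally disjoint paths, which we call routes. Each route has $L+1$ edges:

- One edge has latency $(kx-1)^+$.
- The others are indexed by $i=0,\dots,L-1$. The latency of edge $i$ is zero up to load $H_i+x_i/2$, equals $1/(L+1)$ from load $H_i+x_i$ on, and is linear in between.

Edge $i$ of each route also carries a commodity of demand $H_i$ between its own endpoints. This commodity has no other path.

Since $(1+\delta)H_i=H_i+x_i/2$, sending the main commodity along the direct edge shows that $\mathrm{OPT}(1+\delta)\le1+\delta$.

Now consider an equilibrium under at most $b$ tolls. At least $k$ routes have no toll, and one of them carries at most $1/k$ units of the main commodity. Its latency is at most $L/(L+1)<1$. Consequently, the direct edge is unused and every route carries less than $2/k$ units of the main commodity.

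The routes that carry at least $1/(2\nu)$ units together carry at least $1/2$. If such a route carries $x$ units, there is an index $i$ with $x_i\le x\le2x_i$. Edge $i$ of this route costs at least $H_i/(L+1)\ge x/(4\delta(L+1))$. Hence

$$C_b\ge\frac1{8\delta(L+1)}\ge\frac98>1+\delta .\qquad\square$$

In particular, with $\nu-1$ tolls the threshold is still at least $1+1/(9\log_2(16\nu))$, and one more toll brings it down to one.

### 5.2 An Upper Bound for Convex Latencies

We show that Theorem 5.1 has the right order. Discard the edges on which every circulation vanishes. Put two of the remaining edges $e,e'$ into the same *class* if $\Delta_e=\Delta_{e'}$ for all $\Delta\in Z$. The following count is standard.

**Lemma 5.3.** *There are at most $6\nu$ classes.*

*Proof.* Group the remaining edges according to whether their coordinates agree on $Z$ up to a fixed sign. Each group consists of at most two classes. Let $E'$ contain one edge from each group, and contract all edges outside $E'$. The resulting graph has cyclomatic number at most $\nu$, and every $\Delta\in Z$ restricts to a circulation on it.

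No node of this graph meets exactly one non-loop edge, since that coordinate would vanish on $Z$. No node meets exactly two, since they would belong to the same group. Thus at most $2|E'|/3$ nodes meet a non-loop edge, and a spanning forest has at most $2|E'|/3$ edges. It follows that $\nu\ge|E'|/3$. □

**Theorem 5.4.** *Every instance with cyclomatic number $\nu$ and convex differentiable latencies satisfies $C_b\le\mathrm{OPT}(1+13\sqrt\sigma)$.*

*Proof.* Since $C_b\le C_0\le\mathrm{OPT}(2)$, we may assume $\sigma<1/169$. Put $\varepsilon=\frac52\sqrt\sigma<\frac15$ and $\lambda=1+\varepsilon$. Let $h$ be optimal in $F(\lambda)$, and define

$$a_e=\ell'_e(h_e),\qquad\tau^*_e=a_eh_e,\qquad Q_e=a_eh_e^2,\qquad Q=\sum_eQ_e .$$

The gradient of $C$ at $h$ is $\ell(h)+\tau^*$, so

$$(\ell(h)+\tau^*)\cdot(x-h)\ge0\qquad\text{for all }x\in F(\lambda).\tag{2}$$

Let $s\ge0$ and $x\in F((1+s)\lambda)$. Convexity of $C$, together with (2) applied to $x/(1+s)$, gives $C(x)\ge C(h)+s(\ell(h)+\tau^*)\cdot h$. Hence

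$$\mathrm{OPT}((1+s)\lambda)\ge C(h)+sQ.\tag{3}$$

*Choosing the edges.* Let $E_1,E_2,\dots$ be the classes, and let $q_j=(\sum_{e\in E_j}Q_e)^{1/2}$. Consider the linear program of minimizing $\sum_jK_jq_j$ over $K\ge0$ subject to

$$\sum_jK_j\sum_{e\in E_j}\tau^*_e\Delta_e=\tau^*\cdot\Delta\qquad\text{for all }\Delta\in Z.\tag{4}$$

The all-ones vector is feasible. Its value is at most $\sqrt{6\nu Q}$, by Lemma 5.3 and the Cauchy–Schwarz inequality. Since (4) amounts to $\nu$ equations, there is an optimal $K$ with at most $\nu$ positive entries.

Among the classes with $K_j>0$, *keep* the $b$ with the largest values $K_jq_j$, or all of them if there are fewer. *Drop* the others. Each dropped value is at most $\sqrt{6\nu Q}/b$, and the dropped values sum to at most $\sigma\sqrt{6\nu Q}$. Put $\kappa_e=K_j$ if $e$ lies in a dropped class $E_j$, and $\kappa_e=0$ otherwise. Since $\nu/b<169/168$, we obtain

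$$\sum_e\kappa_e^2Q_e\le\frac{6\sigma\nu}b\,Q\le\varepsilon^2Q,\qquad\sum_e\kappa_eQ_e\le\varepsilon Q.\tag{5}$$

The second estimate follows from the first by Cauchy–Schwarz.

Let $S$ contain one edge from each kept class, and let $(g,\tau)$ be an equilibrium capped by $h/\lambda$ on $S$. Then $C_b\le C(g)$. Put $\Delta=\lambda g-h\in Z$. Complementary slackness gives $\tau\cdot\Delta=0$, so (1) with $x=h/\lambda$ yields

$$\ell(g)\cdot\Delta\le0.\tag{6}$$

Moreover, $\Delta$ is non-positive on $S$, and hence on every kept class. Combining (6), (2) for $x=\lambda g$, and (4), we get

$$\sum_e(\ell_e(g_e)-\ell_e(h_e))\Delta_e\le\tau^*\cdot\Delta\le\sum_e\kappa_ea_eh_e\Delta_e.\tag{7}$$

*Bounding the overload.* Note that $\Delta_e=\varepsilon h_e+\lambda(g_e-h_e)$. Let $W_e$ be the term of $e$ on the left of (7) if $g_e>h_e$, and let $W_e=0$ otherwise. Put $W=\sum_eW_e$ and $\xi_e=(g_e-h_e)^+$. By convexity, $W_e\ge\lambda a_e\xi_e^2$.

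A term on the left of (7) can be negative only if $g_e<h_e$ and $\Delta_e>0$. By convexity, its absolute value is then at most

$$a_e(h_e-g_e)\big(\varepsilon h_e-(h_e-g_e)\big)\le\varepsilon^2Q_e/4 .$$

So the left side of (7) is at least $W-\varepsilon^2Q/4$.

For the terms on the right, the inequality of arithmetic and geometric means gives

$$\kappa_ea_eh_e\Delta_e\le\varepsilon\kappa_eQ_e+\lambda a_e\kappa_eh_e\xi_e\le\varepsilon\kappa_eQ_e+\frac\lambda2\kappa_e^2Q_e+\frac{W_e}2 .$$

With (5), inequality (7) becomes

$$W-\frac{\varepsilon^2Q}4\le\Big(1+\frac\lambda2\Big)\varepsilon^2Q+\frac W2 .$$

Thus $W\le(\frac52+\lambda)\varepsilon^2Q\le\frac72\lambda\varepsilon^2Q$.

*Bounding the cost.* If $g_e>h_e$, then $h_e\le\Delta_e/\varepsilon$. Together with (6), this gives

$$\lambda C(g)\le\ell(g)\cdot h\le C(h)+\sum_{e:\,g_e>h_e}h_e\big(\ell_e(g_e)-\ell_e(h_e)\big)\le C(h)+\frac W\varepsilon .$$

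Hence $C(g)\le C(h)+\frac72\varepsilon Q$. By (3), this is at most $\mathrm{OPT}((1+\frac72\varepsilon)(1+\varepsilon))$. Finally, $\varepsilon<\frac15$ implies

$$\Big(1+\frac72\varepsilon\Big)(1+\varepsilon)\le1+\frac{26}5\varepsilon=1+13\sqrt\sigma .\qquad\square$$

## 6 Conclusions

Up to an error that vanishes as the number of edges grows, the demand threshold falls linearly from 2 to 1 with the fraction of tolled edges. Parallel edges are asymptotically the worst networks, and random toll locations achieve the optimal guarantee. The large gains from few tolls reported in [8] therefore depend on properties of the test networks. No algorithm can guarantee them in general.

Measured against the cyclomatic number, the last tolls matter much more. In multi-commodity networks with convex differentiable latencies, omitting a fraction $\sigma$ of the $\nu$ tolls raises the threshold by $\Theta(\sqrt\sigma)$. Without convexity it raises the threshold by $\Omega(1/\log(2/\sigma))$.

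We do not know whether this last bound is tight, or even whether the threshold tends to 1 as $\sigma\to0$ when latencies need not be convex. The lower bounds of Section 5 use many commodities, and it also remains open whether they hold for a single one.
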